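# FOUR PRICES OF FAIRNESS: CLASSIFYING STABLE TASKS FOR ADDITIVE VALUATIONS UNDER NOISY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of noisy bundle observations needed to divide $m$ goods fairly has been studied one fairness notion at a time. We classify a whole family of problems at once. Fix the number of agents and let valuations be additive with values in $[0,1]$. We consider every task whose loss is *stable*, a continuity condition met by envy-freeness, EF1, EFX, maximin shares and weak Pareto optimality. At every sufficiently small fixed additive tolerance, such a task has sample complexity $O(1)$, $\Theta(\log m)$, $\Theta(m)$ or $\Theta(m^2)$. No other rate occurs, and three explicit conditions determine which one applies.

All four rates are attained. EF1 costs $O(1)$. EFX costs $\Theta(\log m)$ for every number of agents for which it always exists. With three or more agents, testing whether an envy-free allocation exists costs $\Theta(m)$, while finding one costs $\Theta(m^2)$. The list of rates does not extend to coverage valuations, where repairing envy in a fixed allocation exceeds any given power of $m$ at a suitable fixed tolerance.

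## 1 INTRODUCTION

An allocation is *envy-free* (EF) if every agent likes their own bundle at least as much as any other. For indivisible goods one usually settles for less. EF1 tolerates envy that disappears when the best good of the envied bundle is removed (Lipton et al., 2004). EFX tolerates it only if removing the worst good is enough (Caragiannis et al., 2019).

With exact queries, EF1 for a fixed number of additive agents takes $O(\log m)$ queries (Oh et al., 2021, for up to three agents; Lin et al., 2026, in general). Less is known under noise. Li et al. (2026) study two additive agents, Gaussian observations of single goods, and an optimal allocation with envy margin $\Delta$. They obtain $\widetilde\Theta(m^{2.5}/\Delta^2)$ when $\Delta$ is not too small.

Our starting point is *One Item of Slack* (Anonymous, 2026), which allows noisy observations of arbitrary bundles and an additive tolerance. For monotone valuations it gives near-linear upper bounds for EF1 and for two-agent EFX. It also gives an $\Omega(m^2)$ lower bound for reaching EFX from a fixed partial allocation under coverage valuations. It asks which fairness notions can be certified under noise, and whether the difference between EF1 and EFX is what matters. For additive valuations at fixed tolerance, we answer with a classification.

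**Why four rates.** At fixed tolerance, an instance consists of a bounded number of large goods and many small ones. An algorithm may need to know four things, each more expensive than the last:

- the values of the large goods and the total value of the rest, at cost $O(1)$;
- which goods are the large ones, at cost $\log m$;
- the joint distribution of the agents' values for small goods, at cost $m$;
- which small goods have which values, at cost $m^2$.

We prove that a budget between two of these scales achieves nothing that the lower scale does not.

**Contributions.** Items 1–3 concern additive valuations, a fixed number of agents and a small fixed tolerance.

1. **A classification.** Every stable task costs $O(1)$, $\Theta(\log m)$, $\Theta(m)$ or $\Theta(m^2)$, and we characterize each case (Thm. 3.1). The lower bounds hold against randomized adaptive algorithms.
2. **Existence implies learnability.** Suppose a stable notion sees the values of small goods only through bundle totals. If it can always be satisfied, it costs $O(\log m)$, whatever the proof of existence (Cor. 5.1). In particular, a superlogarithmic lower bound for additive EFX would refute the EFX conjecture.
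3. **The standard notions.** Table 1 places them in the classification. The quadratic rate needs neither EFX nor a fixed allocation. It occurs for EF1 when an allocation must be repaired, and for EF among three agents with nothing fixed.
4. **Beyond additivity.** Repair can require $\Omega(m^\kappa)$ observations for coverage valuations, for any $\kappa$ at tolerance $2^{-O(\kappa)}$, and exponentially many for submodular valuations (Prop. 5.4).

**Earlier ideas used.** The random-subset estimator, and the use of independent hidden types for a quadratic lower bound, are adapted from Anonymous (2026). Both have relatives in linear bandits (Dani et al., 2007). Treating a few goods individually and the rest in bulk is a familiar device, used for exact queries by Dupré la Tour & Igarashi (2026). Our limits, with atoms and a diffuse part, follow Kingman (1978). Controlling an adaptive choice by mutual information follows Russo & Zou (2016). The form of the theorem is inspired by gap theorems in distributed computing (Chang et al., 2019) and by the canonical tester of Valiant (2011).

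## 2 THE MODEL

We write $|x|$ for the $\ell_1$ norm, $\#S$ for cardinality, $x^+=\max(x,0)$, and $\mathbf 1$ for the all-ones vector.

**Instances.** There are $n\ge2$ agents and a set $G$ of $m$ goods. Good $g$ has a value vector $v(g)\in\mathbb R^n_{\ge0}$. We put $v(S)=\sum_{g\in S}v(g)$ and require $v_a(G)\le1$ for every agent $a$. An *output* $X$ consists of a label from a fixed finite set and a partition of $G$ into $q$ possibly empty bundles $X_1,\dots,X_q$. The numbers $n$ and $q$ are fixed. Usually $q=n$; an extra bundle can hold unallocated goods, and the label can answer a question about the instance.

**Observations.** As in Anonymous (2026), observing $(a,S)$ returns a fresh $[0,1]$-valued random variable with mean $v_a(S)$ and unknown law. Algorithms may be adaptive and randomized. Running time is not counted.

**Profiles.** We need a notion of closeness that applies across different values of $m$. Put $d=n+1$ and $w_g=(1/m,v(g))\in\mathbb R^d$. Call $|w_g|$ the *size* of $g$ and $w_g/|w_g|$ its *direction*. Sizes are at least $1/m$ and sum to at most $d$.

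Let $\Delta$ be the probability simplex in $\mathbb R^d$, and give $K=[0,d]\times\Delta$ the $\ell_1$ metric. For a nonnegative vector $w$, define measures on $K$ by
$$[w]=|w|\,\delta_{(|w|,\,w/|w|)}\quad(\text{if } |w|\le d),\qquad [w]_0=|w|\,\delta_{(0,\,w/|w|)},$$
both zero when $w=0$. A *test* is a 1-Lipschitz function $h:K\to[-1,1]$. For a signed measure $\xi$, put $\|\xi\|=\sup_h\int h\,d\xi$ over tests.

The *profile* of a bundle $S$ is the pair $(\pi(S),\#S)$, where $\pi(S)=\sum_{g\in S}[w_g]$. Counts lie in $\mathbb N\cup\{\infty\}$, and the distance between $(\pi,k)$ and $(\pi',k')$ is
$$\|\pi-\pi'\|+\Big|\tfrac1{1+k}-\tfrac1{1+k'}\Big|.$$
The profile of an output consists of its label and the profiles of its bundles. The closure $\mathcal P$ of the set of all output profiles, over all $m$, is compact, because $\|\cdot\|$ metrizes weak convergence of nonnegative measures of bounded mass on $K$.

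The inequality $|w|\cdot\big|\,w/|w|-w'/|w'|\,\big|\le2|w-w'|$ gives
$$\|[w]-[w']\|\le(d+3)|w-w'|,\qquad \|[w]_0-[w']_0\|\le3|w-w'|,\qquad \|[w]-[w]_0\|\le|w|^2.\tag{1}$$

**Tasks.** A function of $(v,X)$ is *stable* if it is a uniformly continuous function of the profile of $X$. It then extends continuously to $\mathcal P$ and is bounded. Informally, it changes little when values are slightly perturbed, or when many small goods are replaced by other small goods of similar composition.

A *task* is a stable loss $\varphi\ge0$ such that every instance has an output of loss zero. Its *sample complexity* $N(m,\varepsilon)$ is the least $T$ for which some algorithm, using at most $T$ observations, has expected loss at most $\varepsilon$ on every instance with $m$ goods.

**Lemma 2.1 (Stable Quantities).** *(i) The following are stable: $v_a(X_b)$, $\#X_b/m$, the indicator of $\#X_b\ge j$ for fixed $j$, and the largest and smallest values $v_a(g)$ over $g\in X_b$, taken as $0$ if $X_b$ is empty.*

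*(ii) Let $\psi(v,X,X')$ be a uniformly continuous function of the profiles of two outputs. Its minimum and maximum over $X'$ are stable. If $\psi$ does not depend on $X$, they are uniformly continuous functions of the profile of $G$.*

The proof is in Appx. A. By (i), the largest additive violation of EF, EF1 or EFX is stable. By (ii), every stable $\psi$ defines a task, its *regret* $\psi-\min_X\psi$. Thus notions that are sometimes infeasible are covered too. On feasible instances their regret equals their violation.

We also use a standard fact about random measures.

**Lemma 2.2 (Small Fluctuations).** *Let $\xi$ be a random signed measure on $K$ with expected total variation at most $2d$. If $\mathbb E(\int h\,d\xi)^2\le\sigma^2$ for every test $h$, then $\mathbb E\|\xi\|$ is bounded by a function of $d$ and $\sigma$ that tends to $0$ with $\sigma$.*

*Proof.* By Arzelà–Ascoli, the tests have a finite $\gamma$-net in the supremum norm, of size $J_\gamma$ say. Then $\mathbb E\|\xi\|\le J_\gamma\sigma+2d\gamma$ for every $\gamma>0$. □

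**Limit instances and plans.** A *limit instance* $(z,U)$ consists of:

- nonzero vectors $z_1,\dots,z_r\in\mathbb R^n_{\ge0}$ with $r\ge 0$, the large goods;
- a finitely supported random vector $U$ with positive coordinates, such that every coordinate of $\sum_iz_i+\mathbb EU$ is below $1$.

It describes $r$ large goods accompanied by many small goods with values distributed as $U/m$. It is *flat* if $U$ is a constant $t$. Put $\mu_U=\mathbb E\,[(1,U)]_0$.

A *plan* $P$ allocates small goods without looking at their values. It specifies a label and a bundle $o(i)$ for each large good. For each bundle $b$ it also specifies a share $p_b\ge0$ and a number $k_b\in\mathbb N\cup\{\infty\}$ of small goods. We require $\sum_bp_b=1$, and $p_b=0$ whenever $k_b<\infty$. Under $P$, bundle $b$ has the profile
$$\Big(\sum_{o(i)=b}[(0,z_i)]+p_b\mu_U,\ \ \#o^{-1}(b)+k_b\Big).\tag{2}$$

This defines a point of $\mathcal P$. To approach it, take $m-r$ small goods whose value frequencies tend to the law of $U/m$, and divide each type proportionally, up to $o(m)$ goods used to adjust the counts. Write $\varphi(z,U;P)$ for the loss at this point. The plan *solves* $(z,U)$ if this loss is zero.

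A plan is *crowded* if $k_{o(i)}=\infty$ for every large good $i$. For fixed $r$, the plans form a compact space, the crowded plans form a closed subset, and $\varphi(z,U;\cdot)$ is continuous.

## 3 THE CLASSIFICATION AND ITS THREE BARRIERS

Consider three conditions on a task, each implying the next.

- **(A)** For every flat $(z,t)$, one crowded plan solves all $(z,U)$ with $\mathbb EU=t$.
- **(B)** For every flat $(z,t)$, one plan solves all $(z,U)$ with $\mathbb EU=t$.
- **(C)** Every limit instance is solved by some plan.

**Theorem 3.1 (Four Rates).** *Fix $n$, $q$ and a stable task for additive valuations. There is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, as $m\to\infty$,*
$$N(m,\varepsilon)=\begin{cases}O(1)&\text{if (A) holds},\\ \Theta(\log m)&\text{if (B) holds and (A) fails},\\ \Theta(m)&\text{if (C) holds and (B) fails},\\ \Theta(m^2)&\text{if (C) fails}.\end{cases}$$
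*The upper bounds hold for every fixed $\varepsilon>0$. The lower bounds hold for Bernoulli observations.*

We prove the lower bounds here and the upper bounds in §4.

**The hard family.** Given $(z,U)$, choose $c>0$ such that the coordinates of $U$ lie in $[c,1/c]$ and $\sum_iz_i+\mathbb EU\le(1-2c)\mathbf 1$. The experiment $\mathcal E(z,U)$ places the large goods at uniformly random distinct positions. Every other good gets the value $U_g/m$, where the *types* $U_g$ are independent copies of $U$. An observation of $(a,S)$ is Bernoulli with mean $\min\{v_a(S),1-c\}$.

With probability $1-o(1)$, all totals are at most $1-c$. The instance is then valid and the minimum has no effect. We count the loss as zero outside this event, so the expected loss in the experiment is at most the algorithm's worst-case expected loss.

If $S$ contains $s\ge1$ small goods, its observation has mean in $[cs/m,1-c]$. For two such means,
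$$\mathrm{KL}(\mathrm{Ber}(\alpha)\,\|\,\mathrm{Ber}(\alpha'))\le\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le\frac{m(\alpha-\alpha')^2}{c^2s}.\tag{3}$$
Observations with $s=0$ do not depend on the types.

**Blind outputs.** Let $\ell_b$ be the number of small goods in $X_b$. The output is *$\gamma$-blind* if, for every $b$ and every type $u$, the number of small goods of type $u$ in $X_b$ is within $\gamma m$ of $\ell_b\Pr[U=u]$. Suppose $U$ has $J$ types. By Hoeffding's inequality, an output independent of the types fails to be $\gamma$-blind with probability at most
$$2qJe^{-2\gamma^2m}.\tag{4}$$

For large $m$, every output *induces* a plan with the same label and the same placement of large goods. If $\ell_b\le\sqrt m$, set $k_b=\ell_b$ and $p_b=0$. On the other bundles, set $k_b=\infty$ and take $p_b$ proportional to $\ell_b$. By (1), a $\gamma$-blind output has profile within $O(\gamma)+o(1)$ of the profile (2) of its induced plan. The constants here depend on $(z,U)$.

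**Lemma 3.2 (Subquadratic Algorithms Are Blind).** *Fix $\gamma>0$. In $\mathcal E(z,U)$, the output of an algorithm using $T$ observations fails to be $\gamma$-blind with probability at most $T/(c^4\gamma^2m^2)+o(1)$. This holds even if the positions of the large goods are known.*

*Proof.* Condition on those positions and on the algorithm's random bits. Let $W=(U_g)_g$, let $Y$ be the sequence of answers, and let $\mathbb P_W$ be its law given $W$. Obtain $W^g$ from $W$ by resampling $U_g$. Independence of the types and convexity of divergence give
$$I(W;Y)\le\sum_gI(U_g;Y\mid W_{-g})\le\sum_g\mathbb E\,\mathrm{KL}(\mathbb P_W\,\|\,\mathbb P_{W^g}).$$

Expand each divergence by the chain rule, under the common law $\mathbb P_W$. Consider a queried set with $s$ small goods. Resampling $g$ changes its mean only if it contains $g$, and then by at most $1/(cm)$. By (3), the query contributes at most $1/(c^4ms)$ for each of $s$ goods. Hence $I(W;Y)\le T/(c^4m)$.

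Suppose an event has probability $\alpha$ under the joint law of $(W,Y)$ and $\alpha'$ under the product of the marginals. Data processing gives $\alpha\ln(1/\alpha')\le I(W;Y)+\ln2$. For failure of blindness, (4) gives $\ln(1/\alpha')\ge\gamma^2m$ when $m$ is large. □

Let $\mathcal E'(z,U)$ be the experiment that draws the instance in the same way, but answers observations as if every type were $t=\mathbb EU$.

**Lemma 3.3 (Sublinear Algorithms See a Flat Instance).** *For an algorithm using $T$ observations, the joint laws of instance and output in $\mathcal E(z,U)$ and $\mathcal E'(z,U)$ have total variation distance at most $\sqrt{T/(2c^4m)}$.*

*Proof.* In $\mathcal E'$, the queries are independent of the types. For a query with $s$ small goods, the expected squared difference between its means in the two experiments is therefore at most $s/(c^2m^2)$. Truncation at $1-c$ can only reduce this difference, since the flat mean is at most $1-2c$. By (3) and the chain rule, $\mathrm{KL}(\mathcal E'\|\mathcal E)\le T/(c^4m)$. Apply Pinsker's inequality. □

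*Proof of the lower bounds in Thm. 3.1.*

**If (C) fails.** By compactness, there are $(z,U)$ and $\beta>0$ with $\varphi(z,U;P)\ge2\beta$ for all plans. By stability, we can choose $\gamma$ so that every $\gamma$-blind output on a valid instance of the family has loss at least $\beta$ for large $m$. If $T\le c^4\gamma^2m^2/2$, Lem. 3.2 gives expected loss at least $\beta/2-o(1)$.

**If (B) fails.** Take a flat $(z,t)$ witnessing the failure. The solution sets of the instances $(z,U)$ with $\mathbb EU=t$ are closed and have empty intersection. By compactness, finitely many of them already have empty intersection. So there are $U^1,\dots,U^j$ with mean $t$, and $\beta>0$, such that
$$\sum_{i=1}^j\varphi(z,U^i;P)\ge\beta\quad\text{for every plan }P.\tag{5}$$

Use the same $c$ for all of them. In $\mathcal E'(z,U^i)$, the law of the induced plan does not depend on $i$. By (4), the output is $m^{-1/3}$-blind with probability $1-o(1)$. The expected losses in these $j$ experiments thus sum to at least $\beta-o(1)$.

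By Lem. 3.3, the expected losses in the experiments $\mathcal E(z,U^i)$ sum to at least
$$\beta-o(1)-j\,(\max\varphi)\sqrt{T/(2c^4m)}.$$
If $T$ is at most a small enough multiple of $m$, this exceeds $\beta/2$. Some instance then has expected loss at least $\beta/(2j)$.

**If (A) fails.** The same compactness argument gives (5) for all crowded plans. It suffices to show that, for $T\le\frac13\log_2m$, the induced plan in $\mathcal E'$ is crowded with probability $1-o(1)$. The preceding calculation then applies.

Fix the algorithm's random bits. Answers are binary, so there are at most $2^T$ possible outputs. Take the union, over these outputs, of all bundles with at most $\sqrt m+r$ goods. It contains at most $2^Tq(\sqrt m+r)=o(m)$ goods and does not depend on the positions of the large goods. With probability $1-o(1)$ it contains no large good, and the induced plan is then crowded. □

## 4 LEARNING AT EACH RATE

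Replace each observation by a coin flip whose probability is the observed number. All observations are then Bernoulli with the correct means.

Fix a small $\eta>0$. We take $m$ large in terms of $\eta$, and constants in observation counts may depend on $\eta$. Constants in error terms $O(\eta)$ depend only on $n$ and $q$.

Each algorithm below produces an output whose profile is close to a point of $\mathcal P$ with loss zero. The distance tends to zero in probability as $\eta\to0$, uniformly over instances. Since $\varphi$ is bounded and uniformly continuous, a small enough $\eta$ gives expected loss at most $\varepsilon$.

### 4.1 The Quadratic Rate

For each agent $a$, observe $T$ independent uniformly random subsets $S_1,\dots,S_T$, with answers $Y_1,\dots,Y_T$. Put
$$\tilde v_a(g)=\frac2T\sum_{i=1}^TY_i\,\big(2\cdot\mathbb 1[g\in S_i]-1\big).$$
This is an average of independent variables in $[-2,2]$ with mean $v_a(g)$. Therefore
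$$\mathbb E|\tilde v_a(g)-v_a(g)|\le2/\sqrt T,\qquad\Pr\big[|\tilde v_a(g)-v_a(g)|>\zeta\big]\le2e^{-T\zeta^2/8}.\tag{6}$$

Take $T=\lceil m^2/\eta^2\rceil$. Let $\hat v$ be a valid instance minimizing $\sum_g|\hat v(g)-\tilde v(g)|$. Then $\mathbb E\sum_g|\hat v(g)-v(g)|\le4n\eta$. Return an output of loss zero for $\hat v$. By (1), its profiles under $v$ and $\hat v$ are at expected distance $O(\eta)$. So every task costs $O(m^2)$.

### 4.2 Finding a Nearby Limit Instance

**Lemma 4.1 (Large Goods).** *With $O(1)$ observations, one can compute a partition $H_1,\dots,H_r,D$ of $G$ and vectors $z_1,\dots,z_r,t$ such that, with probability at least $1-3\eta$:*

1. *every good of $D$ has size at most $\eta$, and $\#D\ge(1-\eta)m$;*
2. *$\sum_i\|\pi(H_i)-[(0,z_i)]\|=O(\eta)$;*
3. *some limit instance $(z,U)$ has $\mathbb EU=t$ and $\|\pi(D)-\mu_U\|=O(\eta)$.*

*With $O(\log m)$ observations, each $H_i$ can moreover be a single good.*

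*Proof.* Put $R=4n/\eta$ and $\zeta=\eta/(8R(d+3))$, and assume $1/m\le\zeta$.

*Cells.* We partition $G$ into cells so that, in each cell, the goods other than a largest one have total size at most $\zeta$. We also estimate each cell's value vector to within $\zeta$, with total failure probability at most $\eta$.

With $O(\log m)$ observations, use singleton cells, (6) and a union bound.

With $O(1)$ observations, assign goods independently and uniformly to $L=\lceil d^2/(\eta\zeta^2)\rceil$ cells, and observe each cell repeatedly. Consider the sum of $|w_g||w_{g'}|$ over ordered pairs of distinct goods in a common cell. Its expectation is at most $d^2/L$. A cell violating the size requirement contributes more than $\zeta^2$. By Markov's inequality, the requirement fails with probability at most $\eta$.

*Selection.* Clip the estimates to $[0,1]^n$. Let $H_1,\dots,H_r$ be the cells whose estimates $\hat z_i$ have norm at least $\eta/2$, and let $D$ contain the other goods.

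Each selected cell has $|v(H_i)|\ge\eta/4$, so $r\le R$. Each contains at most $\zeta m+1\le2\zeta m$ goods. Goods in $D$ have size at most $\eta/2+2\zeta$. This proves item 1.

If $g$ is a largest good of $H_i$, then $|w_g-(0,\hat z_i)|\le3\zeta$. By (1),
$$\sum_i\|\pi(H_i)-[(0,\hat z_i)]\|\le4R(d+3)\zeta\le\eta.\tag{7}$$
Also $\sum_i|\hat z_i-v(H_i)|\le\eta$. Finally, use $O(1)$ observations to obtain $\hat t$ with $|\hat t-v(D)|\le\eta$, with failure probability at most $\eta$.

*The limit instance.* Let $U_0=\#D\cdot v(g)$ for a uniformly random $g\in D$. Then $\mathbb EU_0=v(D)$ and $\mu_{U_0}=\sum_{g\in D}[(1/\#D,v(g))]_0$. By (1) and item 1, $\|\mu_{U_0}-\pi(D)\|\le3\eta+d\eta$.

With $\lambda=1-4\eta$, set
$$z_i=\lambda\hat z_i,\qquad t=\lambda(\hat t+2\eta\mathbf 1),\qquad U=\lambda\big(U_0-v(D)+\hat t+2\eta\mathbf 1\big).$$
The algorithm knows $z$ and $t$, but need not know $U$. The coordinates of $U$ are positive, its mean is $t$, and $\sum_iz_i+t\le\lambda(1+4\eta)\mathbf 1<\mathbf 1$. So $(z,U)$ is a limit instance. Both $\sum_i|z_i-\hat z_i|$ and $\mathbb E|U-U_0|$ are $O(\eta)$. Items 2 and 3 now follow from (1) and (7). □

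The next lemma learns the distribution of the small goods while examining only a constant number of them closely.

**Lemma 4.2 (Small Goods).** *Let $D$ be a known set of goods of size at most $\eta$. With $O(m)$ observations, one can compute $\hat\mu$ such that $\|\hat\mu-\pi(D)\|\le(d+1)\eta$ with probability at least $1-\eta$.*

*Proof.* A *probe* of $g$ consists of a private coin of mean $1/m$ and one observation of $\{g\}$ for each agent. It is a vector of independent bits with mean $w_g$.

Let $M$ be a large constant. Probe every good of $D$ exactly $M$ times, and let $Z_g$ count the ones. Then $Z_g/M$ has mean $|w_g|$ and variance at most $|w_g|/M$.

Let $\hat w_g$ be the average of $Mm$ further probes, and let $\hat x_g$ be its direction, chosen arbitrarily if $\hat w_g=0$. Write $x_g$ for the true direction. Since $|w_g|\ge1/m$,
$$\mathbb E|\hat x_g-x_g|\le\frac{2\,\mathbb E|\hat w_g-w_g|}{|w_g|}\le\frac2{|w_g|}\sqrt{\frac{d|w_g|}{Mm}}\le2\sqrt{d/M}.$$

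Put $\hat\mu=\sum_{g\in D}(Z_g/M)\,\delta_{(0,\hat x_g)}$. Replacing each $\hat x_g$ by $x_g$ changes this measure by at most $2d\sqrt{d/M}$ in expected norm. The resulting measure has mean $\sum_{g\in D}[w_g]_0$ and variance at most $d/M$ on each test. By Lem. 2.2 and Markov's inequality, for large $M$ the measure $\hat\mu$ is within $\eta$ of this mean with probability at least $1-\eta/2$. By (1), the mean is within $d\eta$ of $\pi(D)$.

The further probes need to be drawn only for goods with $Z_g>0$. Their expected number is at most $Md$. Abort if there are more than $2Md/\eta$, which has probability at most $\eta/2$. The total cost is $O(m)$. □

### 4.3 Carrying Out a Plan

*Proof of the remaining upper bounds in Thm. 3.1.* First choose a plan. If a choice below is impossible, an estimate has failed, and we return an arbitrary output.

- Under (A), run the $O(1)$ version of Lem. 4.1 and take the crowded plan for $(z,t)$.
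- Under (B), run the $O(\log m)$ version and take the plan for $(z,t)$.
- Under (C), run the $O(\log m)$ version and then Lem. 4.2. Among limit instances with large goods $z$, choose $(z,U)$ minimizing $\|\mu_U-\hat\mu\|$ to within $\eta$, and take a plan that solves it. Item 3 of Lem. 4.1 supplies a candidate at distance $O(\eta)$.

In every case, with probability $1-O(\eta)$, the plan solves a limit instance $(z,U)$ with $\|\pi(D)-\mu_U\|=O(\eta)$.

Put $H_i$ in bundle $o(i)$. Choose nonnegative integers $\ell_b$ summing to $\#D$ such that
$$|\ell_b/\#D-p_b|\le\eta,\qquad\min(\ell_b,\lceil1/\eta\rceil)=\min(k_b,\lceil1/\eta\rceil).$$
This is possible for large $m$, because $p_b=0$ whenever $k_b$ is finite. Split $D$ uniformly at random into sets $D_b$ of these cardinalities, and add $D_b$ to bundle $b$.

The measure $\pi(D_b)$ has mean $(\ell_b/\#D)\,\pi(D)$. By the variance formula for sampling without replacement, its variance on each test is at most $\sum_{g\in D}|w_g|^2\le d\eta$. Lem. 2.2 and item 2 of Lem. 4.1 show that the measure of each bundle approaches the one in (2), in probability, as $\eta\to0$.

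It remains to compare counts. If the $H_i$ are single goods, the actual and planned counts are either equal or both at least $1/\eta$. Under (A), the same holds for bundles containing no $H_i$. For the other bundles, both counts are at least $1/\eta$ because the plan is crowded. The counts thus contribute at most $\eta$ to each bundle's distance. This completes the proof of Thm. 3.1. □

## 5 THE SAMPLE COMPLEXITY LANDSCAPE

**Table 1:** Additive valuations, fixed $n\ge2$, and a sufficiently small fixed tolerance.

| Task | Agents | Observations |
|---|---|---|
| EF1; any fraction of the maximin share that can always be guaranteed | all $n$ | $O(1)$ |
| EF, or least possible envy | $n=2$ | $O(1)$ |
| EFX | every $n$ for which EFX always exists | $\Theta(\log m)$ |
| EFX with fewer than $n$ goods unallocated | all $n$ | $\Theta(\log m)$ |
| Testing whether EF is possible | $n\ge3$ | $\Theta(m)$ |
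| EF, or least possible envy | $n\ge3$ | $\Theta(m^2)$ |
| EF1 with weak Pareto optimality | all $n$ | $\Theta(m^2)$ |
| EF1 by adding goods to a fixed allocation, when feasible | $n=2$ | $\Theta(m^2)$ |

### 5.1 From Existence Theorems to Learning Algorithms

Call a stable function $\psi$ *coarse* if $\psi(z,U;P)$ depends on $U$ only through $\mathbb EU$. Every continuous function of finitely many of the quantities in Lem. 2.1(i) is coarse.

**Corollary 5.1 (Existence Implies Learnability).** *Let $\psi\ge0$ be stable and coarse.*

*(i) If every additive instance has an output with $\psi=0$, then $\psi$ costs $O(\log m)$. If, in addition, its value on a plan does not depend on the counts $k_b$, it costs $O(1)$.*

*(ii) In general, the regret of $\psi$ costs either $O(log m)$ or $\Theta(m^2)$ at small fixed tolerance.*

*Proof.* (i) Given a flat $(z,t)$, take the instance with large goods $z$ and $m-r$ goods of value $t/m$. Choose an output of loss zero. It is $0$-blind, so the loss of its induced plan tends to zero with $m$. A limit of these plans solves $(z,t)$. By coarseness it solves every $(z,U)$ with mean $t$, which is (B). If counts do not matter, setting all $k_b=\infty$ gives (A).

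(ii) By Lem. 2.1(ii), the regret of $P$ on $(z,U)$ is $\psi(z,\mathbb EU;P)$ minus a quantity independent of $P$. If (C) holds, a minimizer of $\psi(z,t;\cdot)$ therefore solves every $(z,U)$ with mean $t$. So (C) implies (B). □

**EF1 and maximin shares.** EF1 always exists, and its violation on a plan ignores the counts. It therefore costs $O(1)$.

The maximin share $\max_{X'}\min_bv_a(X'_b)$ is stable by Lem. 2.1(ii). It is coarse because, in the limit, the small goods can be split into parts whose values to agent $a$ are any nonnegative numbers summing to $\mathbb EU_a$. Cor. 5.1(i) thus applies to any fraction of it that can always be guaranteed.

**EFX.** Additive EFX allocations exist for two agents (Plaut & Roughgarden, 2020) and for three (Chaudhury et al., 2024). Existence for four is the subject of a recent preprint (arXiv:2612.45371). For every $n$, there is an EFX allocation leaving fewer than $n$ goods unallocated (Chaudhury et al., 2021). To express this last notion, take $q=n+1$ and add $\mathbb 1[\#X_{n+1}\ge n]$ to the loss. Cor. 5.1 turns each existence theorem into an $O(\log m)$ bound.

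Condition (A) fails for these tasks. Take one large good $\frac12\mathbf 1$ and $t=\frac14\mathbf 1$. A crowded plan of loss zero cannot leave the large good unallocated. Its owner also holds goods of vanishing value, so every other agent has an EFX violation of at least $1/4$. The cost is therefore $\Theta(\log m)$.

### 5.2 Testing and Finding Envy-Freeness

Let $e(v,X)=\max_{a\ne b}\,(v_a(X_b)-v_a(X_a))$ and $e^*(v)=\min_Xe(v,X)$. *Finding EF* is the regret of $e^+$. *Testing EF* has two labels: "yes" has loss $(e^*)^+$ and "no" has loss $(-e^*)^+$.

**Proposition 5.2 (Envy-Freeness).** *For additive valuations, fixed $n$ and small fixed tolerance, finding EF costs $O(1)$ if $n=2$ and $\Theta(m^2)$ if $n\ge3$. Testing EF costs $\Theta(m)$ if $n\ge3$.*

*Proof. Two agents.* Fix $(z,t)$. For a partition of the large goods, let $D_a$ be agent $a$'s value for their own part minus their value for the other part. Choose a partition minimizing $\beta=\max_a(-D_a-t_a)^+$. Small goods can reduce agent $a$'s envy by at most $t_a$. So the optimal value of $e^+$ is at least $\beta$ for every $U$ with mean $t$.

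Give the agents shares $(1+x)/2$ and $(1-x)/2$, with infinite counts. If $D_1,D_2\ge0$, then $x=0$ leaves no envy. Otherwise, say $D_1<0$, and take $x=\min(1,-D_1/t_1)$. Agent 1 now weakly prefers the other bundle, by at most $\beta$. If agent 2 has no envy, keep this plan. If agent 2 has envy, swap the bundles, which removes all envy. This proves (A).

*Three or more agents.* Let $U^*$ be uniform on $n$ types. Type $a$ has coordinate $a$ equal to $n/3$ and all other coordinates equal to $n/(24(n-1))$. Then $\mathbb EU^*=\frac38\mathbf 1$. Add one large good $\frac14\mathbf 1$.

Give each agent the goods of their own type, and give the large good to anyone. In the limit, each agent values their own bundle at $1/3$ or more, and every other bundle at $1/4+1/48$ or less. So $e^*\le-1/16$.

Under any plan, however, some agent has no large good and a share of at most $1/2$. That agent's value is at most $3/16$, so their envy is at least $1/16$. Thus (C) fails for finding EF.

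Testing satisfies (C), since a plan can carry the correct label. On the flat instance with the same large good and mean, every output is blind, so $e^*\ge1/16$. No label solves both instances, and (B) fails. □

**Efficiency.** For EF1 with weak Pareto optimality, take as loss the larger of the EF1 violation and $\max_{X'}\min_a(v_a(X'_a)-v_a(X_a))$. This is a task, since additive instances have Pareto optimal EF1 allocations (Caragiannis et al., 2019).

Use $U^*$ with any $n\ge2$ and no large goods. An EF1 plan must give equal shares, worth $3/(8n)$ each. Sorting by type gives everyone $1/3$. Hence (C) fails and the cost is $\Theta(m^2)$.

### 5.3 Repairing a Fixed Allocation

In the repair setting of Bentert et al. (2025) and Anonymous (2026), some items have fixed owners. An *extension* hands out further goods from a pool. We use two agents, two fixed items held by agent 2, a pool of even size $m$, and a budget of $m/2$ goods. The prefix $\varepsilon$- allows an additive violation of $\varepsilon$.

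**Proposition 5.3 (EF1 Repair Is Quadratic).** *Fix $0<\varepsilon<1/16$. On additive instances with an exactly EF1 extension, finding an $\varepsilon$-EF1 extension with probability $2/3$ takes $\Theta(m^2)$ observations.*

*Proof.* By §4.1 and Markov's inequality, $O(m^2)$ observations give an additive $\hat v$ that is within $\varepsilon/4$ of $v$ on all bundles, with probability at least $2/3$. Some extension is then $\varepsilon/2$-EF1 for $\hat v$, and every such extension is $\varepsilon$-EF1 for $v$.

For the lower bound, let the fixed items be large goods of value $\frac14\mathbf 1$, and draw the pool from $U^*$ with $n=2$. With probability $1-o(1)$, agent 2 never envies, and the best half of the pool is worth $1/3-o(1)$ to agent 1. An EF1 extension then exists.

Every $\varepsilon$-EF1 extension gives agent 1 at least $1/4-\varepsilon$. A $\gamma$-blind extension within budget gives at most $3/16+O(\gamma)$. Apply Lem. 3.2 with a small enough $\gamma$. □

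### 5.4 Where the Classification Stops

A *coverage* valuation assigns each item a subset of a weighted universe, and values a bundle by the weight of the union.

**Proposition 5.4 (Beyond Additivity).** *In the setting of §5.3, let $m\ge64$ and let $\mathcal F$ be EF1, EFX or EF. Consider algorithms that find an $\varepsilon$-$\mathcal F$ extension with probability $2/3$ whenever an exactly $\mathcal F$ extension exists.*

*(i) For coverage valuations, every integer $\kappa\ge1$ and every $\varepsilon<2^{-\kappa-4}$, they need more than $(m/2\kappa)^\kappa$ observations.*

*(ii) For monotone submodular valuations and $\varepsilon<1/128$, they need $\Omega(e^{m/32})$ observations, even without noise.*

The proof is in Appx. B. Part (i) shows that the worst case in Open Problem G.4 of Anonymous (2026) exceeds $m^2$ at small tolerance, though it does not determine that worst case. Part (ii) answers Open Problem G.2 there: EF1 repair with a large budget cannot be done with polynomially many queries.

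## 6 CONCLUSION

For a fixed number of additive agents and a small fixed tolerance, a stable task has one of four sample complexities. The step from EF1 to EFX raises the cost from constant to logarithmic wherever EFX always exists, because a large good may have to be isolated. The quadratic cost has a different source: it appears exactly when small goods must be sorted by type.

Our constants depend on the task, the tolerance and the number of agents, and are not explicit in general. The theorem does not cover tolerances that shrink with $m$. For any fixed $n$, the regret of EFX costs either $O(\log m)$ or $\Theta(m^2)$ by Cor. 5.1. We do not know whether a counterexample to the EFX conjecture would force the second alternative.

## APPENDIX

## A PROOF OF LEMMA 2.1

**Limits of bundles.** Suppose the profiles of a sequence of bundles converge to $(\pi,k)$. List each bundle's vectors by decreasing size, padding with zeros. The $i$th has size at most $d/i$. Along a subsequence, the $i$th vector converges to some $w_i$ for every $i$.

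The goods after position $I$ contribute a measure supported on sizes at most $d/I$. It follows that
$$\pi=\sum_i[w_i]+\mu,\qquad\mu\ge0\text{ supported on }\{0\}\times\Delta.\tag{8}$$
If $k$ is finite, then $\mu=0$. The part of $\pi$ at positive sizes determines the nonzero $w_i$, with multiplicities.

**Part (i).** The quantities $v_a(X_b)$ and $\#X_b/m$ are integrals of direction coordinates against $\pi(X_b)$. The indicator of $k\ge j$ is continuous on $\mathbb N\cup\{\infty\}$.

Along the subsequence above, the largest value for agent $a$ converges to $\sup_i(w_i)_a$. The smallest value converges to $\min_{i\le k}(w_i)_a$ if $0<k<\infty$, and to $0$ otherwise. These limits depend only on $(\pi,k)$. Both quantities therefore extend continuously to the compact space $\mathcal P$.

**Part (ii).** It suffices to prove the following claim, and then apply it in both directions to an optimizer $X'$.

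*For every $\varepsilon>0$, if the profiles of the full sets $G$ and $G'$ of two instances are close enough, then every partition of $G$ has a counterpart in $G'$ whose bundle profiles are each within $\varepsilon$.*

Suppose not, and take a sequence of counterexamples in which the distance between $G$ and $G'$ tends to zero. Pass to a subsequence along which bundle $b$ of $G$ converges to $(\pi_b,k_b)$ for every $b$. Then $G'$ converges to $(\sum_b\pi_b,\sum_bk_b)$.

Apply (8) to $G'$ and to each bundle. The nonzero limit vectors $w_i$ of $G'$ are exactly those of the bundles taken together. So each has an owner $o(i)$, and
$$\pi_b=\sum_{o(i)=b}[w_i]+\mu_b,\qquad\mu=\sum_b\mu_b.$$

If all $k_b$ are finite, the number of goods is bounded. All sizes are then bounded away from zero. Assigning good $i$ of $G'$ to $o(i)$ gives the same limiting profiles, a contradiction.

Otherwise, fix $\eta>0$. Recall that $\mu_b=0$ when $k_b$ is finite. By density of continuous functions in $L^1(\mu)$, there is a continuous map $p$ from $\Delta$ to the probability vectors on $\{b:k_b=\infty\}$ with $\|p_b\mu-\mu_b\|\le\eta$ for all $b$. Choose $I\ge1/\eta$ such that $\sum_{i>I}|w_i|\le\eta$ and every index owned by a finite bundle is at most $I$.

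Partition $G'$ in three steps.

1. Assign each good $i\le I$ with $w_i\ne0$ to $o(i)$.
2. Use the smallest goods to bring each finite bundle to exactly $k_b$ goods, and each other bundle to at least $I$ goods. This uses a bounded number of goods, whose sizes tend to zero.
3. Assign every remaining good independently, with probabilities given by $p$ at its direction.

The goods of step 3 have limiting measure $\mu+\sum_{i>I}[w_i]$. The expected measure of bundle $b$ is therefore within $2\eta+o(1)$ of $\pi_b$. These goods eventually have size at most $d/I$, so the variance on each test is at most $d^2/I$.

For large $I$, Lem. 2.2 gives an outcome in which every bundle's measure is within $\eta$ of its expectation. The counts contribute at most another $\eta$. Taking $\eta<\varepsilon/5$ gives a contradiction. □

## B PROOF OF PROPOSITION 5.4

Part (i) uses the correlation between parities and conjunctions that underlies statistical query lower bounds (Feldman, 2012; Gupta et al., 2011). Part (ii) is a symmetry-gap construction in the style of Vondrák (2013).

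Let $Q$ be the pool. Agent 2 values only the fixed items and never envies. Agent 1 values pool goods by a function $f$ and adds the values of the fixed items. For EF1, both fixed items are worth $\alpha$. For EFX and EF, they are worth $\alpha$ and $0$.

In each case, giving agent 1 a set $S$ with $f(S)\ge\alpha$, and adding nothing else, is exactly fair. Conversely, every $\varepsilon$-fair extension has $f(S)\ge\alpha-\varepsilon$.

Let $\theta\in\{\pm1\}^Q$ be uniformly random subject to $\sum_g\theta_g=0$, and put $y(S)=\frac1m\sum_{g\in S}\theta_g$. The expectation of a convex function of a sum sampled without replacement is at most its expectation with replacement (Hoeffding, 1963, Thm. 4). Hence, for fixed $S$,
$$\mathbb E\,y(S)^{2\kappa}\le(2\kappa/m)^\kappa,\qquad\Pr[|y(S)|>1/4]\le2e^{-m/32}.\tag{9}$$
By averaging over $\theta$, it suffices to consider deterministic algorithms.

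**(i)** The universe has one element of weight $1/8$ covered by every pool good. It also has one element for each tuple $(g_1,\dots,g_\kappa)\in Q^\kappa$, covered by the goods in the tuple and of weight $(1-\prod_i\theta_{g_i})/(8m^\kappa)$. With $x=1-\#S/m$, this gives
$$f(S)=\tfrac18\,\mathbb 1[S\ne\emptyset]+\tfrac18\big(1-x^\kappa+y(Q\setminus S)^\kappa\big).$$

Take $\alpha=1/4$, which is attained by $\{g:\theta_g=-1\}$. If $\#S\le m/2$ and $|y(Q\setminus S)|\le1/4$, then $f(S)\le1/4-2^{-\kappa-4}$, so $S$ fails.

Use Bernoulli observations, and compare with an oracle that omits the term $y(Q\setminus S)^\kappa$. Against that oracle, the queries and output are independent of $\theta$. By (9), the success probability is then at most $2e^{-2}$.

Whenever the two oracles differ, both means lie in $[1/8,3/4]$. A query whose pool part is $S$ therefore has divergence at most $y(Q\setminus S)^{2\kappa}/7$. If $T\le(m/2\kappa)^\kappa$, then (9) and the chain rule, taken under the comparison oracle, bound the total divergence by $1/7$. By Pinsker's inequality, the true success probability is at most $2e^{-2}+\sqrt{1/14}<2/3$.

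**(ii)** With $s=\#S/m$, put
$$f(S)=\tfrac18\Big(4s-s^2+\big((y(S)-\tfrac14)^+\big)^2\Big).$$
Adding a good raises $4s-s^2$ by at least $2/m$ and lowers the last term by at most $1/(2m)$. So $f$ is monotone. Second differences of $4s-s^2$ equal $-2/m^2$, and those of the last term are at most $2/m^2$. So $f$ is submodular.

Take $\alpha=29/128$, which is attained by $\{g:\theta_g=1\}$. Agent 1's total value is at most $3/8+2\alpha<1$. A set within budget with $y(S)\le1/4$ has value at most $28/128$, and fails.

Run the algorithm with exact answers that omit the last term. By (9), with probability at least $1-2(T+1)e^{-m/32}$, all its queries and its output have $y\le1/4$. On this event the true run is identical and fails. Success probability $2/3$ therefore requires $T+1\ge e^{m/32}/3$. □
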